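# Simplex Paths of Nearly Full Rank for Markov Decision Chains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lamond's $O(m^2)$ basis update for computing a Blackwell optimal policy assumes that every policy has few recurrent classes. We ask whether the simplex method can avoid the policies that have many recurrent, or nearly recurrent, classes. If an optimal policy is irreducible, we show that Dantzig's rule never exceeds the initial number of classes by more than one. For rational data we also prove a numerical version. With high probability, a randomized parametric rule meets only bases that are well conditioned after deleting two more states than at the start. The bound is polynomial in the input length, the conditioning of the initial basis, and the mean passage times of the optimal policy. For reducible optimal policies we prove that paths with similar properties exist. The dependence on passage times cannot be dropped: both endpoints can be well conditioned while every simplex path loses half of its numerical rank.

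## 1. INTRODUCTION

A Blackwell optimal policy of a Markov decision chain with $m$ states can be found by asymptotic linear programming [5]. The feasible bases are the policies $\gamma$, and the transposed basis matrix is $I+t(I-P^\gamma)$ with $t$ arbitrarily large. Lamond [7] showed how to update a factorization of this matrix in $O(m^2)$ operations when the corank of $I-P^\gamma$ is bounded. This corank is the number $\nu(\gamma)$ of recurrent classes of $\gamma$.

The bound on $\nu$ is imposed in [7] on all policies. This fails as soon as every state has an action that stays put, and it is NP-hard to check even when the bound is one [13]. But the update is applied only to the bases that are visited. We therefore ask: *if the first and last bases have nearly full rank, can the simplex method keep nearly full rank in between?* A nearly closed set of states makes the stored inverse large, so we ask the same question about numerical rank.

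Let $\gamma_0$ be the initial policy and $\gamma^*$ a Blackwell optimal policy. We give three answers.

1. For exact rank the answer is yes. Some path of at most $m$ pivots has $\nu\le\nu(\gamma_0)+\nu(\gamma^*)+1$ throughout, and this is within two of the best possible bound. If $\gamma^*$ is irreducible, Dantzig's rule keeps $\nu\le\nu(\gamma_0)+1$.
2. For numerical rank the answer is no. Each of $\gamma_0$ and $\gamma^*$ may reach a fixed state in at most four expected steps, while every path meets a transition matrix with $(m+1)/2$ eigenvalues arbitrarily close to 1.
3. For rational data, the answer is yes again, up to polynomial factors, when the mean passage times of $\gamma^*$ are taken into account. If $\gamma^*$ is irreducible, a randomized pivot rule achieves this without knowing $\gamma^*$.

The closest earlier work known to us is that of Haviv and Puterman [4], who arrange policy iteration for communicating models so that it evaluates unichain policies. Their criterion is average reward, and their steps change several states at once. Scherrer [11] uses transience and recurrence times to bound iteration counts, assuming bounds on these times for all policies. Short paths, without control of rank, go back to Grinold [3]. We know of no earlier bound on the conditioning of the visited policies in terms of the endpoints.

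We do not bound the number of pivots made by either rule (for Dantzig's rule, see [1]), and we give no analysis of rounding errors.

Section 2 fixes the notation. Exact rank is treated in Section 3, and the counterexample is given in Section 4. The randomized rule is analyzed in Section 5 and applied to reducible optimal policies in Section 6. The principal results are Theorems 3.2, 4.1, and 5.4.

## 2. DEFINITION OF SIMPLEX PATHS

Let $E$ be the set of $m$ states. Each state $i$ has finitely many actions $a$, with rewards $r_{ia}$ and transition probabilities $p_{iaj}$. Put $\rho=1/t$. We order rational functions of $\rho$ by their values for all small $\rho>0$. For a policy $\gamma$, define

$$L_\gamma=(1+\rho)I-P^\gamma,\qquad v^\gamma=L_\gamma^{-1}r^\gamma .$$

The reduced price of action $a$ in state $i$ is

$$c^\gamma(i,a)=r_{ia}+\sum_jp_{iaj}v^\gamma_j-(1+\rho)v^\gamma_i .$$

An action is *eligible* if its price is positive. A *pivot* replaces $\gamma(i)$ by an eligible action at one state $i$. A *simplex path* is a sequence of pivots ending at a policy with no eligible action, that is, at a Blackwell optimal policy.

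Fix a Blackwell optimal policy $\gamma^*$ and denote its transition matrix by $P^*$. Put $d(i,a)=-c^{\gamma^*}(i,a)\ge0$. The *loss* $g^\gamma=v^{\gamma^*}-v^\gamma$ satisfies

$$g^\gamma=L_\gamma^{-1}d^\gamma\ge0,\qquad c^\gamma(i,a)=(1+\rho)g^\gamma_i-\sum_jp_{iaj}g^\gamma_j-d(i,a). \tag{1}$$

A pivot of price $c$ at state $i$, from $\gamma$ to $\gamma'$, gives

$$g^\gamma-g^{\gamma'}=c\,L_{\gamma'}^{-1}e_i\ge0. \tag{2}$$

By (1), the set of states with zero loss is closed under $\gamma$ and has no eligible action. By (2), its actions never change again.

Let $H^*\ge1$ be an upper bound, under $\gamma^*$, on the mean passage time between any two distinct states of the same recurrent class, and on the mean time to reach the set of recurrent states. Let $C$ be a recurrent class of $\gamma^*$ and let $\kappa\ge0$. Summing along the chain up to a passage time gives

$$f-P^*f\le\kappa\text{ on }C\quad\Longrightarrow\quad |f_i-f_j|\le\kappa H^*\quad(i,j\in C). \tag{3}$$

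If $\pi$ is the stationary distribution of $P^*$ on $C$, then (1) gives

$$\sum_{j\in C}\pi_j\,c^\gamma(j,\gamma^*(j))=\rho\sum_{j\in C}\pi_jg^\gamma_j. \tag{4}$$

Thus $C$ has an eligible action of $\gamma^*$ unless the loss vanishes on $C$.

To measure numerical rank, let $\tau_S\ge 0$ be the entrance time of a set $S$, and define

$$H_K(\gamma)=\min_{|S|\le K}\ \max_{i\in E}\ \mathbb E_i^\gamma\,\tau_S .$$

This is finite if and only if $\nu(\gamma)\le K$. The inner maximum is the $\infty$-norm of the inverse of the matrix obtained from $I-P^\gamma$ by deleting the rows and columns in $S$. So $H_K$ measures the quality of a nonsingular partition of the basis. By interlacing, for $K<m$, at most $K$ singular values of $I-P^\gamma$ lie below $1/(\sqrt m\,H_K(\gamma))$.

## 3. THE NUMBER OF RECURRENT CLASSES

Call a pivot at $i$ *closing* if $i$ is recurrent afterwards, and say that it *creates* the class of $i$. Every other recurrent class after a pivot was already a recurrent class, with the same actions. A class *survives* until a pivot is made at one of its states. The loss on a class does not change while the class survives.

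The next lemma rests on the fact that a closing pivot makes a large improvement. Post and Ye [10] use this fact for cycles in deterministic models.

**LEMMA 3.1.** *Let $C$ be a recurrent class of $\gamma^*$. Consider a sequence of pivots at states of $C$. Suppose that each closing pivot, from a policy $\gamma$, has a price $c$ with*

$$c^\gamma(j,\gamma^*(j))\le\kappa c\qquad(j\in C) \tag{5}$$

*for some real $\kappa>0$. Consider a recurrent class that meets $C$ and is present just before a closing pivot. It does not survive until just before the next closing pivot, nor until the loss vanishes on $C$.*

*Proof.* Let the closing pivot be made at $i$, let $g$ and $g'$ be the losses before and after it, and put $M=\max_Cg$. Since $i$ is recurrent afterwards, (2) gives

$$g_i-g_i'=\frac c\rho\,\bigl(\pi'_i+O(\rho)\bigr),$$

where $\pi'_i>0$ is its new stationary probability. The left side is at most $M$, so $M>0$ and $c=O(\rho M)$. By (1) and (5), $g-P^*g\le\kappa c$ on $C$. Then (3) gives

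$$g_j=(1+O(\rho))M\qquad(j\in C). \tag{6}$$

On the other hand, (4) and (5) give $\kappa c\ge\rho M\min_j\pi_j$. Hence $g_i'\le(1-\theta)M$ for some real $\theta>0$.

Now let $j\in C$ belong to a class present before the pivot. While this class survives, the loss at $j$ is $(1+O(\rho))M>0$, and the loss at $i$ is at most $(1-\theta)M$. So the loss does not vanish on $C$, and (6) cannot hold at a later closing pivot. ∎

Call a pivot *leading* if its price has the highest order in $t$ among the positive prices. Such a pivot is found by scanning the Laurent series of all prices term by term. Dantzig's rule, which takes the largest price, makes leading pivots.

**THEOREM 3.2.**

(i) *If $\gamma^*$ is irreducible, every path of leading pivots from $\gamma_0$ has $\nu\le\nu(\gamma_0)+1$ throughout.*

(ii) *In general, there is a simplex path from $\gamma_0$ with at most $m$ pivots and with $\nu\le\nu(\gamma_0)+\nu(\gamma^*)+1$ throughout.*

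*Proof.* (i) Lemma 3.1 applies with $C=E$. Just before the first closing pivot, $\nu\le\nu(\gamma_0)$. Just before any later one, the only class is the one created by the previous closing pivot. A closing pivot adds at most one class, and other pivots add none.

(ii) Treat the recurrent classes $C$ of $\gamma^*$ one at a time. While the loss is nonzero on $C$, enter the action $\gamma^*(i)$, $i\in C$, of largest price. It is eligible by (4), and (5) holds with $\kappa=1$. By Lemma 3.1, at most two classes created in this phase are present at any time, and at most one is present at its end. This gives the stated bound during these phases.

The loss now vanishes on the recurrent states of $\gamma^*$. While $g\ne0$, let $c$ be the largest price of an action of $\gamma^*$. As for (3), we have $\max g\le\max(c,0)H^*$. So $c>0$, and we enter that action. A closing pivot would have $c=O(\rho\max g)$, which is impossible, so $\nu$ no longer increases. Each state is changed at most once. ∎

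When $\gamma^*$ is irreducible, a unichain $\gamma_0$ is easy to find. Fix one state, and at every other state choose an action that can move closer to it in the transition graph. Then leading pivots visit only bases of corank one or two, and the update of [7] takes $O(m^2)$ operations, even if other policies have $m$ recurrent classes.

The bound in (ii) cannot be lowered below $\nu(\gamma_0)+\nu(\gamma^*)-1$. Take an absorbing state with reward 0, and $k\ge1$ states that either move to it with reward 0 or stay with reward 1. Add $l\ge1$ states that either stay with reward $1-1/(2k)$ or move, with reward 0, to a uniformly chosen one of the $k$ states. Initially the $k$ states move and the $l$ states stay. Then $\nu(\gamma_0)=l+1$ and $\nu(\gamma^*)=k+1$. None of the $l$ states has an eligible action until all $k$ states stay, and at that point $\nu=k+l+1$.

## 4. WHEN THE BASIS IS NEARLY SINGULAR

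One might expect Theorem 3.2 to persist for nearly closed sets, with $H_1(\gamma_0)$ and $H_1(\gamma^*)$ controlling $H_3$ along a suitable path. We show that it does not.

**THEOREM 4.1.** *Let $n\ge1$ and $0<\varepsilon<1$. There is a Markov decision chain with $2n+1$ states, two actions per state, and a policy $\gamma_0$ such that*

(i) *the Blackwell optimal policy $\gamma^*$ is unique and irreducible;*

(ii) *$H_1(\gamma_0)\le2$ and $H_1(\gamma^*)\le4$;*

(iii) *every simplex path from $\gamma_0$ visits a policy $\gamma$ for which $H_n(\gamma)\ge2/\varepsilon$ and $P^\gamma$ has $n+1$ eigenvalues in $[1-\varepsilon,1]$.*

*Proof.* The states are $x_1,\dots,x_{n+1}$ and $y_1,\dots,y_n$. Put

$$\omega_k=n+1-k,\qquad\alpha=\frac\varepsilon{4n},\qquad\beta=\frac\alpha{8n},\qquad\eta=\frac{\varepsilon\beta^{n+1}}{4n}.$$

Each state has an old and a new action.

| State | Old action | New action |
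|---|---|---|
| $x_k$, $k\le n$ | Go to $x_{n+1}$. | Go to $y_k$. |
| $x_{n+1}$ | Stay. | Go to $x_1$. |
| $y_k$ | With probability $1-\varepsilon$ go to $x_k$. Otherwise go to $x_l$, $l>k$, drawn with weights $\alpha^l$. | Go to $x_l$, $1\le l\le n+1$, drawn with weights $\beta^l$. |

New actions have reward 0. The old action has reward $-\omega_k-\eta$ at $x_k$, and $-\eta$ at $y_k$.

Let $\gamma_0$ use the old actions and $\gamma^*$ the new ones. Then (i) is clear. Under $\gamma_0$, the state $x_{n+1}$ is reached within two steps. Under $\gamma^*$, the state $x_1$ is reached within two steps with probability at least $1-\beta\ge1/2$. This proves (ii).

For $F\subseteq\{1,\dots,n\}$, let $\gamma_F$ use the new action exactly at the states $x_k$, $k\in F$. We claim that if $F$ is a proper subset, every pivot from $\gamma_F$ adds an element to $F$.

First replace $\eta$ by 0. Let $h$ be the expected total cost (negative reward) under $\gamma_F$ until absorption at $x_{n+1}$. The price of $(i,a)$ tends to $h(i)+r_{ia}-\sum_jp_{iaj}h(j)$ as $\rho\to0$. The subscript of the state never decreases under $\gamma_F$. Hence $0\le h(x_k),h(y_k)\le\omega_k$, and $h(x_k)\le\omega_k-1$ for $k\in F$.

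Let $s\le n$ be the least index outside $F$, and put

$$Y=\frac{\sum_{l\ge s}\alpha^lh(x_l)}{\sum_{l\ge s}\alpha^l}.$$

Starting from a subscript $k<s$, the first subscript $l\ge s$ to be reached is distributed with weights $\alpha^l$. Therefore $h(x_k)=h(y_k)=Y$ for $k<s$. Since $h(x_s)=\omega_s$, and $1\le\omega_s-h(x_l)\le n$ for $l>s$, we have

$$\alpha/2\le\omega_s-Y\le2n\alpha=\varepsilon/2.$$

Also $h(y_s)\le\omega_s-\varepsilon$, and $h(y_l)\le\omega_s-1$ for $l>s$. Hence $h(y_k)\le Y$ for every $k$. On the other hand,

$$\sum_{l=1}^{n+1}\beta^l\bigl(h(x_l)-Y\bigr)\ge\beta^s(\alpha/2-2n\beta)\ge\beta^{n+1},$$

and $\sum_l\beta^l\le1$. So the new action at each $y_k$ has limiting price at most $-\beta^{n+1}$. The new action at $x_{n+1}$ has limiting price $-h(x_1)\le-Y\le-1/2$. The old action at $x_k$, $k\in F$, has limiting price at most $-1$.

Now restore $\eta$. Adding a constant to all rewards does not change the prices, so we may instead give each new action the reward $\eta$. The expected number of new actions taken under $\gamma_F$ is at most $n/\varepsilon$. The limiting prices therefore change by at most $\eta(1+n/\varepsilon)\le\beta^{n+1}/2$. The prices just considered remain negative, which proves the claim.

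Every simplex path thus reaches $\gamma_F$ with $F=\{1,\dots,n\}$. A set of at most $n$ states misses either the absorbing state or some pair $\{x_k,y_k\}$. The mean time to leave this pair from $x_k$ is $2/\varepsilon$. Finally, the transition matrix is block triangular, with the eigenvalue 1 and $n$ copies of the eigenvalue $\sqrt{1-\varepsilon}$. ∎

For $\varepsilon=2^{-n}$ the data have length polynomial in $n$, while $H_n(\gamma)$ is exponential. The optimal policy visits some of its states very rarely, so $H^*$ is large. We show next that, up to polynomial factors, this is the only obstruction.

## 5. A RANDOMIZED PIVOT RULE

In this section and the next, all $p_{iaj}$ and $r_{ia}$ are multiples of $1/Q$ for an integer $Q\ge2$, and the rewards are scaled so that $|r_{ia}|\le1$.

We use the parametric rule of Gass and Saaty [2] with a random auxiliary objective, a device also used in [6]. The analysis is in the spirit of the isolation lemma [9] and of the condition bounds for random weights in [8]. Here the rewards are not perturbed, and the bound must hold along the whole path.

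Let $\gamma_0$ be any policy and $C$ a set of states. Outside $C$, only the actions of $\gamma_0$ are allowed. Given weights $\xi_i>0$ for $i\in C$, attach the *penalty* $\xi_i$ to each action $a\ne\gamma_0(i)$ at $i$, and the penalty 0 to the actions of $\gamma_0$. Let $b^\gamma(i,a)$ be the reduced price computed with the penalties in place of the rewards. The rule is given in Figure 1.

> Step 1. Set $\gamma=\gamma_0$.
>
> Step 2. If no state of $C$ has an eligible action, stop.
>
> Step 3. Among the eligible actions at states of $C$, enter one that maximizes the ratio $c^\gamma(i,a)/b^\gamma(i,a)$, breaking ties in a fixed order. Return to step 2.
>
> FIG. 1. The parametric rule on $C$.

Subtracting $\lambda$ times the penalties from the rewards gives the prices $c^\gamma-\lambda b^\gamma$. The policy $\gamma_0$ is optimal for large $\lambda$. Suppose $\gamma$ is optimal at some $\lambda>0$. Then every allowed eligible action has $b^\gamma>0$, the maximal ratio $\lambda'$ lies in $(0,\lambda]$, and $\gamma$ is optimal at $\lambda'$. The entering action has price zero at $\lambda'$. By induction, each new policy is optimal for the penalized problem with $\lambda$ equal to the ratio of the pivot that produced it.

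For a policy $\gamma$, let $T$ be the set of states where it differs from $\gamma_0$. For $J\subseteq E$, let $L^J$ be $L_\gamma$ with the rows and columns in $J$ deleted. It is a nonsingular M-matrix, and the empty determinant is 1. Its inverse $G^J$ counts discounted visits before entrance into $J$, so $0\le G^J_{ki}\le G^J_{ii}$.

We first choose the states to be deleted by the maximum volume principle, as in [12].

**LEMMA 5.1.** *For every policy $\gamma$ and real $R>0$, there is a set $J\subseteq T$ such that, for all $j\in J$ and $i\in T\setminus J$,*

$$G^J_{ii}\le R,\qquad G^{J-j}_{jj}\ge R,\qquad G^{J-j}_{ji}\le G^{J-j}_{jj}. \tag{7}$$

*Proof.* Choose $J\subseteq T$ to maximize $R^{-|J|}\det L^J$. By Cramer's rule, $G^A_{ii}=\det L^{A+i}/\det L^A$. Comparing $J$ with $J+i$ and with $J-j$ gives the first two inequalities. Comparing it with $J-j+i$ gives $G^{J-j}_{ii}\le G^{J-j}_{jj}$, which implies the third. ∎

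Fix one such set $J(\gamma)$ for each $\gamma$, independently of $\xi$. We must show that it is unlikely to have three elements.

**LEMMA 5.2.** *Let $C$ be a recurrent class of $\gamma^*$, and let $\xi$ be uniform on $[1,2]^C$. Fix three states $D\subseteq C$, a positive $\lambda_0\in\mathbb R(\rho)$, and a real $\theta\in(0,1]$. The probability that a pivot with ratio in $[\lambda_0,(1+\theta)\lambda_0]$ produces a policy $\gamma$ with $D\subseteq J(\gamma)$ is at most $12\zeta^2$, where*

$$\zeta=8H^*/R+2m\theta .$$

*Proof.* The event is determined by the signs of finitely many polynomials in $\xi$, so it is measurable. Fix the coordinates outside $D$. Let $\xi$ and $\xi'$ be two points of the event, with ratios $\lambda,\lambda'$ and policies $\gamma,\gamma'$. Put $q=\lambda\xi$ and $q'=\lambda'\xi'$. Their entries are at most $4\lambda_0$.

Let $w$ be $v^{\gamma^*}$ minus the optimal value of the problem with penalties $q$. Then $w\ge0$, and every allowed action satisfies

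$$(1+\rho)w_i-\sum_kp_{iak}w_k\le d(i,a)+q_i\,[a\ne\gamma_0(i)], \tag{8}$$

with equality for the actions of $\gamma$. Define $w'$ in the same way from $q'$.

Taking $a=\gamma^*(i)$ in (8) gives $w-P^*w\le4\lambda_0$ on $C$, and likewise for $w'$. By (3), the difference $u=w'-w$ satisfies

$$|u_i-u_j|\le8\lambda_0H^*\qquad(i,j\in C). \tag{9}$$

Interchanging the two points if necessary, we may assume $\max_Cu\ge0$.

Apply (8), for both $w$ and $w'$, to the actions of $\gamma$. This gives $(L_\gamma u)_i\le q'_i-q_i$ on $T$ and $(L_\gamma u)_i\le0$ elsewhere. Let $J=J(\gamma)$, $j\in D$, and $A=J-j$. Stopping the chain on entrance into $A$ gives

$$u_j=\sum_{i\notin A}G^A_{ji}(L_\gamma u)_i+\sum_{l\in A}\phi_lu_l,$$

where the $\phi_l\ge0$ are discounted entrance probabilities and $\sum_l\phi_l\le1$. Since $A\subseteq C$, the last sum is at most $\max_Cu$. From (9) and (7),

$$-8\lambda_0H^*\le G^A_{jj}\Bigl(q'_j-q_j+\sum_{i\in T\setminus J}|q_i'-q_i|\Bigr).$$

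The states of $T\setminus J$ lie outside $D$, so $|q'_i-q_i|\le2\theta\lambda_0$ there. Also $q'_j-q_j\le\lambda'(\xi'_j-\xi_j)+2\theta\lambda_0$. Using $G^A_{jj}\ge R$ and $\lambda'\ge\lambda_0$, we obtain

$$\xi'_j-\xi_j\ge-\zeta\qquad\text{for all three }j\in D.$$

It follows that two points of the event with the same sum over $D$ differ by at most $2\zeta$ in each coordinate. Use that sum and two of the coordinates as variables. This change of variables preserves volume. The sum ranges over an interval of length 3, and each section has area at most $4\zeta^2$. The result follows from Fubini's theorem. ∎

The number of intervals needed to cover the ratios will be proportional to $1/\theta$. The bound in Lemma 5.2 is quadratic, which makes a union bound possible.

**LEMMA 5.3.** *Let $C$ be a recurrent class of $\gamma^*$ and let $0<\delta\le1/2$. Run the parametric rule on $C$ from any policy, with $\xi$ uniform on $[1,2]^C$. For a suitable*

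$$R=O\bigl(m^7H^*\delta^{-1}\log(Q/\delta)\bigr),$$

*the following holds with probability at least $1-\delta$. For every visited policy there is a set $J\subseteq C$, with $|J|\le2$, such that each state of $T$ is visited at most $R$ times in expectation before entrance into $J$, from any initial state.*

*Proof.* We first locate the ratios. By the Schur complement formula, $Q^{m+1}c^\gamma(i,a)\det L_\gamma$ is a determinant of order $m+1$. Its entries are integer polynomials in $\rho$, and the absolute values of the coefficients in each row sum to at most $4Q$. It is therefore an integer polynomial of degree at most $m$, with coefficients bounded by $\Gamma=(4Q)^{m+1}$. The same holds when the rewards are replaced by a unit penalty at one state. Thus every ratio has the form

$$\lambda=f_0(\rho)\Big/\sum_{l\in C}\xi_lf_l(\rho),$$

where all the $f$ are polynomials of this kind.

For a nonzero integer vector $z$, the probability that $|z\cdot\xi|\le\sigma$ is at most $2\sigma$. So, with probability at least $1-\delta/2$, every nonzero integer vector with entries bounded by $\Gamma$ satisfies

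$$|z\cdot\xi|\ge\frac{\delta}{4(3\Gamma)^m}.$$

Put $\Theta=(3\Gamma)^{m+2}/\delta$. On this event, comparing the lowest nonzero coefficients of the numerator and the denominator shows that every ratio lies in one of the intervals

$$[\rho^k/\Theta,\ \rho^k\Theta],\qquad -m\le k\le m .$$

These are covered by at most $15m\theta^{-1}\ln\Theta$ fixed intervals of the form $[\lambda_0,(1+\theta)\lambda_0]$.

Take $R=6000\,m^5H^*\delta^{-1}\ln\Theta$ and $\theta=H^*/(mR)$, so that $\zeta=10H^*/R$. Summing the bound of Lemma 5.2 over all triples and all intervals gives at most

$$\frac{m^3}6\cdot\frac{15m\ln\Theta}\theta\cdot1200\Bigl(\frac{H^*}R\Bigr)^2=\frac\delta2 .$$

Hence, with probability at least $1-\delta$, every visited policy has $|J(\gamma)|\le2$. Let $\rho\to0$ in the first inequality of (7). Monotone convergence gives the bound on undiscounted visits. Finally, $\ln\Theta=O(m^2\log(Q/\delta))$. ∎

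**THEOREM 5.4.** *Suppose the data are rational, as above, and $\gamma^*$ is irreducible. Run the parametric rule on $E$ from any policy $\gamma_0$, with $\xi$ uniform on $[1,2]^E$. It ends at a Blackwell optimal policy. For $0<\delta\le1/2$, with probability at least $1-\delta$, every visited policy $\gamma$ satisfies*

$$H_{K+2}(\gamma)=O\bigl(m^8\,H_K(\gamma_0)\,H^*\,\delta^{-1}\log(Q/\delta)\bigr)$$

*for all $K$ with $\nu(\gamma_0)\le K<m$. The implied constant is absolute.*

*Proof.* By (2), no policy is repeated, so the rule ends at a policy with no eligible action.

Let $S$ attain $H=H_K(\gamma_0)\ge1$, and let $f$ be the vector of mean entrance times into $S$ under $\gamma_0$. Outside $S$, the vector $f-P^\gamma f$ equals 1 off $T$ and is at least $-H$ on $T$.

Let $N_i$ be the expected number of visits to $T$ before entrance into $J$, starting from $i$ under $\gamma$. Outside $J$, the vector $N-P^\gamma N$ is the indicator of $T$. Hence $V=f+(H+1)N$ is nonnegative and satisfies $V-P^\gamma V\ge1$ outside $S\cup J$. Therefore

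$$\mathbb E_i^\gamma\,\tau_{S\cup J}\le V_i\le H+(H+1)\max_kN_k. \tag{10}$$

Lemma 5.3 gives $|J|\le2$ and $\max_kN_k\le mR$. ∎

The rule uses neither $\gamma^*$ nor $H^*$. It needs one additional set of reduced prices per iteration. Nothing is assumed about the recurrence structure or the passage times of any policy other than $\gamma_0$ and $\gamma^*$.

## 6. WHEN THE OPTIMAL POLICY IS REDUCIBLE

We now remove irreducibility. The resulting path depends on the recurrent classes of $\gamma^*$, so the statement is one of existence.

**THEOREM 6.1.** *Suppose the data are rational, as in Section 5, and let $\gamma^*$ be any Blackwell optimal policy. From every policy $\gamma_0$ there is a simplex path on which*

$$H_{K+2\nu(\gamma^*)}(\gamma)=O\bigl(m^8\,H_K(\gamma_0)\,H^*\log Q\bigr)$$

*for every visited policy $\gamma$ and all $K$ with $\nu(\gamma_0)\le K<m$.*

*Proof.* Run the parametric rule on each recurrent class $C$ of $\gamma^*$ in turn, starting from the current policy. In each phase, use weights for which the conclusion of Lemma 5.3 holds with $\delta=1/2$.

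By (4), the loss vanishes on $C$ when its phase ends. Then $C$ lies in a closed set whose actions never change again. So the final set $J$ of that phase, and the bound $R$ on visits to each changed state of $C$, remain valid for the rest of the path.

Let $\gamma_1$ be the policy after these phases, and let $Z$ be its set of states with zero loss. Run the parametric rule on $E\setminus Z$ from $\gamma_1$, with all weights equal to 1. It ends at a Blackwell optimal policy, because $Z$ has no eligible action.

Compare a policy $\gamma$ of this last phase with the policy that uses $\gamma_1$ on $Z$ and $\gamma^*$ elsewhere. The latter has zero loss. Its discounted penalty is at most $H^*$, since $Z$ is closed under $\gamma_1$ and contains the recurrent states of $\gamma^*$. Let $\widetilde N$ be the discounted penalty of $\gamma$. Optimality of $\gamma$ at some $\lambda>0$ gives

$$g^\gamma+\lambda\widetilde N\le\lambda H^*,$$

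so $\widetilde N\le H^*$. Letting $\rho\to0$, the expected total number of visits to states changed in the last phase is at most $H^*$.

For any policy on the path, take the union of the sets $J$ of the completed phases and of the current class phase, if there is one. This union has at most $2\nu(\gamma^*)$ states. Before entering it, the chain makes at most $mR+H^*$ expected visits to states where the policy differs from $\gamma_0$. The result follows from (10). ∎

By Theorem 4.1, the quantity $H^*$ in Theorems 5.4 and 6.1 cannot be replaced by any function of $m$ and $H_1(\gamma^*)$. This remains so even if $(m-1)/2$ states may be deleted. We do not know whether the factor $\log Q$ can be removed.
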